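# Nonparametric Adversarial Bandits with Two Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies adversarial bandits on $[0,1]^d$ in which the learner evaluates two points per round, earns the larger reward, and is compared with the best fixed point. With finitely many arms, the second probe is known to make the regret bounded. We determine what it achieves when the rewards are only $\beta$-Hölder, with no concavity or parametric form. We first introduce Banded Probing (BP), which attains the minimax regret up to constants for $\beta\le1$. We then propose Interpolated Banded Probing (IBP), which exploits smoothness of every order. Its regret is $\tilde O(T^{1-\beta/d})$ for $\beta<d$, polylogarithmic for $\beta=d$, and $O(1)$ for $\beta>d$. Our lower bounds show that the exponent is optimal and that bounded regret is possible if and only if $\beta>d$. The exponent is the same as for optimizing one fixed function from noiseless evaluations. The upper bounds also cover Matérn and Gaussian kernel classes.

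## I. Introduction

Many decision systems can test a few candidates before committing to one. Bhaskara et al. [1] formalized this as online learning with *probes*: the learner keeps the best of the options it tests, while the benchmark remains a single fixed option. Their main open problem was whether probes help against an adversary under bandit feedback. Guan [2] answered this for $n$ arms, where two probes give regret $\Theta(\min\{T,n\})$. This guarantee deteriorates with the number of arms, whereas actions such as prices, doses and hyperparameters form a continuum.

Specifically, we consider the following game on $\mathcal X=[0,1]^d$, with a known horizon $T\ge2$. In round $t$, an adversary who sees the past chooses $r_t:\mathcal X\to[0,1]$. The learner simultaneously chooses $x_t,y_t\in\mathcal X$, and then observes $r_t(x_t)$ and $r_t(y_t)$. The regret is

$$
\mathrm{Reg}_T=\sup_{a\in\mathcal X}\ \mathbb E\sum_{t=1}^T\Big(r_t(a)-\max\{r_t(x_t),r_t(y_t)\}\Big).\tag{1}
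$$

For $\beta$-Hölder rewards, running the finite-arm method on a grid gives regret of order $T^{d/(d+\min\{\beta,2\})}$. This is the best guarantee we know how to extract from earlier work, and it grows polynomially however smooth the rewards are. We therefore ask:

*What is the optimal regret exponent of two-probe bandits with smooth adversarial rewards, and how much smoothness is needed for bounded regret?*

The better of two random probes exceeds their average by an amount that measures the spread of the rewards. We use this surplus to pay for both the variance and the approximation error of a nonparametric estimator. Our contributions are as follows.

1. We design BP and prove that it is minimax optimal for $\beta\le1$.
2. We design IBP, which attains the optimal exponent for every $\beta>0$, still with two probes.
3. We prove lower bounds that hold for any fixed number of probes.

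The resulting bounds on the minimax regret are shown below, up to constants depending on $d$ and $\beta$.

| Smoothness | Lower bound | Upper bound |
|---|---|---|
| $\beta\le1$, $\beta<d$ | $T^{1-\beta/d}$ | $T^{1-\beta/d}$ |
| $1<\beta<d$ | $T^{1-\beta/d}$ | $T^{1-\beta/d}(\log T)^{2\beta/d}$ |
| $\beta=d=1$ | $\log T$ | $\log T$ |
| $\beta=d\ge2$ | $\log T$ | $\log^4T$ |
| $\beta>d$ | $1$ | $1$ |

**Related Work:** Two lines of research are close to our problem, and several others supply tools.

*Learning with Probes:* Extra probes under full information are studied in [1], [3], [4]. The idea that the best-of-two surplus can cancel the instability of a learner appears in the reverse prophet inequalities of [1]. Guan [2] combines it with same-round reward differences and mirror descent for finitely many arms. We use this mechanism as well. Our additions are a decomposition of each observation by its magnitude, and interpolation rules whose errors the surplus can absorb.

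*Continuum-Armed Bandits:* With one noisy evaluation per round, the minimax regret has order $T^{(d+\beta)/(d+2\beta)}$ up to logarithms [5], [6]. For a fixed function observed without noise, much faster rates are possible. For Matérn smoothness $\nu$, the exponent is $(1-\nu/d)_+$ [7], [8]. We obtain this noiseless exponent while the function changes arbitrarily in every round.

*Tools:* We use chaining [9], multiscale entropic regularization [10], the square-root regularizer [11], and optimistically biased estimates [12]. Our interpolation rules use the determinant-doubling argument for barycentric spanners [13]. The near-additivity in Lemma 1 is an estimate of the type introduced by Kalton and Peck [14].

**Paper Overview:** Sections II and III present the two algorithms and their guarantees. Section IV gives the lower bounds, and Section V concludes. Section VI treats kernels and expert advice. Deferred proofs are in the appendix.

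### A. Basic Notations

We write $u_+=\max\{u,0\}$ and $\langle p,g\rangle=\sum_zp(z)g(z)$. The Shannon entropy is $H$. With $\ell=\lceil\beta\rceil-1$, the Hölder class $\mathcal H^\beta$ contains the functions $\mathcal X\to[0,1]$ whose partial derivatives up to order $\ell$ are bounded by one, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant one in $\|\cdot\|_\infty$. The constants $c,C>0$ depend only on $d$ and the smoothness parameters, unless stated otherwise.

## II. The BP Algorithm

We state smoothness in a form that covers both Hölder and kernel classes.

**Assumption 1.** There are known $\beta>0$, $0<\alpha\le\min\{1,\beta\}$, $L\ge1$ and an integer $\ell\ge0$ such that every $r_t$ satisfies the following.

- (a) $|r_t(x)-r_t(x')|\le L\|x-x'\|_\infty^\alpha$ for all $x,x'$.
- (b) On each cube $Q\subseteq\mathcal X$ of side $h$, some polynomial $P$ of degree at most $\ell$ satisfies $\sup_Q|r_t-P|\le Lh^\beta$.

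By Taylor's theorem, $\mathcal H^\beta$ satisfies Assumption 1 with $\alpha=\min\{1,\beta\}$.

Define the contrast $D_t(a)=r_t(a)-r_t(x_t)\in[-1,1]$. The summand in (1) equals $D_t(a)-D_t(y_t)_+$, and we call $D_t(y_t)_+$ the *surplus*. Our algorithms use only the number $D_t(y_t)$.

A large contrast can be located coarsely at a small relative error, while a small contrast must be located precisely. We therefore split each contrast into bands of magnitude. Set

$$
m=\binom{d+\ell}{d},\qquad k=m+1,\qquad \Gamma=320k^3,
$$

$$
\varepsilon_j=e^{-\Gamma j},\qquad \theta_j=\frac{\varepsilon_{j+1}}{2k^2},\qquad \gamma_j=2k\Gamma^2\varepsilon_{j-1}.
$$

For $j\ge0$, define the band $\psi_j$ and its error allowance $b_j$ by $\psi_j(0)=0$ and

$$
\psi_j(u)=u\Big(1-\frac{|\log(|u|/\varepsilon_j)|}{\Gamma}\Big)_+,\qquad
b_j(u)=\min\Big\{\frac{k^2|u|}{\Gamma},\,2k\varepsilon_{j-1}\Big\}\mathbf 1\{|u|>2k\theta_j\}.
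$$

Both vanish for $|u|\le2k\theta_j=\varepsilon_{j+1}/k$, and $b_j$ is even and nondecreasing in $|u|$. The optimistic band is $\chi_j=\psi_j+2b_j$.

**Lemma 1.** For all integers $j,J\ge0$, the following hold.

- (i) $|u-\sum_{i=0}^J\psi_i(u)|\le\varepsilon_J$ for $|u|\le1$.
- (ii) $|\psi_j(\sum_{i=1}^ku_i)-\sum_{i=1}^k\psi_j(u_i)|\le\sum_{i=1}^kb_j(u_i)$ for all real $u_1,\dots,u_k$.
- (iii) $\sum_{i\ge0}b_i(u)\le5k^2|u|/\Gamma$ for all real $u$.
- (iv) $|\chi_j|\le\gamma_j$ and $\chi_j^2\le\gamma_jb_j$.
- (v) If $|u-v|\le\theta_j$, then $b_j(2u)\le b_j(4v)$.

Thus each band is bounded and nearly additive, and the allowances sum to a small fraction of $|u|$.

Each band has its own grid. Let $\delta_j$ be the largest power of $1/2$ with $L\delta_j^\alpha\le\theta_j$, and partition $\mathcal X$ into $N_j=\delta_j^{-d}$ dyadic *cells* of side $\delta_j$. Let $Z_j$ be the set of their centers, and let $z_j(a)$ be the center of the cell containing $a$. The partitions are nested, and $D_t$ varies by at most $\theta_j$ on a level-$j$ cell. If $a\sim p$, we denote the law of $z_j(a)$ by $p^j$.

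Both algorithms fix a depth $J$ and form estimates $\hat g_{t,j}:Z_j\to\mathbb R$ for $0\le j\le J$. Given regularizers $\Phi_j$, they choose a distribution on $Z_J$ by

$$
p_t=\arg\max_p\Big\{\langle p,G_{t-1}\rangle+\sum_{j=0}^J\Phi_j(p^j)\Big\},\qquad
G_t(a)=\sum_{\tau\le t}\sum_{j=0}^J\hat g_{\tau,j}(z_j(a)).\tag{2}
$$

> **Algorithm 1: BP** (for $\alpha=\beta\le1$ and $\ell=0$)
>
> **Input:** Depth $J$. Set $\Phi_j(\rho)=4\gamma_j\sqrt{N_j}\sum_{z\in Z_j}\sqrt{\rho(z)}$.
>
> For $t=1,\dots,T$:
> 1. Compute $p_t$ by (2), and let $q_t=\frac12p_t+\frac12\mathrm{Unif}(Z_J)$.
> 2. Probe independent points $x_t\sim p_t$ and $y_t\sim q_t$.
> 3. For every $j$, set $\hat g_{t,j}(z)=\mathbf 1\{z_j(y_t)=z\}\,\chi_j(D_t(y_t))/q_t^j(z)$.

### A. Analysis for BP

Fix a round, condition on the past and on $r_t$, and drop the index $t$. Let

$$
V=\mathbb E_{a,x\sim p}|r(a)-r(x)|
$$

be the spread of the rewards under two independent draws. Let $\mathbb E'$ denote expectation over the draw of the second probe, with all earlier randomness fixed.

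**Definition 1.** Estimates $(\hat g_j)$ are *admissible* if there are functions $g_j$ and $B_j\ge0$ on $Z_j$, determined before the second probe is drawn, such that

$$
\mathbb E'\hat g_j=g_j+2B_j,\tag{A1}
$$

$$
|\psi_j(D(a))-g_j(z_j(a))|\le B_j(z_j(a))\quad\text{for all }a\in\mathcal X,\tag{A2}
$$

$$
\mathbb E\sum_j\langle p^j,B_j\rangle\le V/16.\tag{A3}
$$

By (A1) and (A2), admissible estimates are optimistic at every point. The next lemma shows that the surplus pays for this optimism, with one further $B_j$ left for the variance.

**Lemma 2.** Suppose that $x\sim p$ and that, with probability $1/2$, the probe $y$ is an independent draw from $p$. Then admissible estimates satisfy

$$
\mathbb E\sum_{j=0}^J\langle p^j,g_j+3B_j\rangle\le\varepsilon_J+\mathbb E\,D(y)_+.
$$

*Proof.* By (A2), Lemma 1(i) and (A3), the left side is at most

$$
\mathbb E_{a,x\sim p}[r(a)-r(x)]+\varepsilon_J+4\cdot V/16=\varepsilon_J+V/4.
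$$

By symmetry, $\mathbb E_{a,x\sim p}(r(a)-r(x))_+=V/2$. Hence $\mathbb E\,D(y)_+\ge V/4$. ∎

**Theorem 1 (BP Algorithm).** Let Assumption 1 hold with $\alpha=\beta\le1$ and $\ell=0$. Let $J$ be the least integer with $\varepsilon_J\le T^{-\beta/d}$. Then BP satisfies

$$
\mathrm{Reg}_T\le\begin{cases}CT^{1-\beta/d},&\beta<d,\\ C\log T,&\beta=d=1.\end{cases}
$$

For Lipschitz rewards on an interval, the single-probe rate is $T^{2/3}$ and two probes on a fixed grid give $T^{1/3}$. Theorem 1 gives $\log T$.

## III. The IBP Algorithm

BP treats each band as constant on a cell, so it cannot use smoothness beyond $\beta=1$. Higher-order finite differences would need more than two evaluations of the same function, which are unavailable. Instead, we interpolate each band by local polynomials and sample one interpolation node per round. Lemma 1(ii) makes this possible although the bands are nonlinear.

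The nodes must be chosen with care. Their error allowances depend on the contrasts at the nodes, whereas the surplus controls contrasts only under $p_t$. We need rules with few nodes that, on average, use each node in proportion to its probability.

Let $h_j$ be the largest power of $1/2$ with $Lh_j^\beta\le\theta_j$. Partition $\mathcal X$ into dyadic *blocks* of side $h_j$. Since $\alpha\le\beta$, each block is a union of level-$j$ cells. Set

$$
n_j=h_j^{-d}\Big(m+m^2\log_2\big(\sqrt m\,(h_j/\delta_j)^\ell\big)\Big).
$$

**Definition 2.** A *level-$j$ rule* consists of a set $S_j\subseteq Z_j$ with $|S_j|\le n_j$ and coefficients $c_j(z,y)\in[-2,2]$, for $z\in Z_j$ and $y\in S_j$. For each $z$, we require that:

- at most $m$ nodes $y$ have $c_j(z,y)\ne0$, and they lie in the block of $z$;
- $P(z)=\sum_yc_j(z,y)P(y)$ for every polynomial $P$ of degree at most $\ell$.

We put $c_j(z,y)=0$ for $y\notin S_j$.

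**Lemma 3.** For every distribution $\rho$ on $Z_j$, there is a random level-$j$ rule such that

$$
\mathbb E\sum_{z\in Z_j}\rho(z)\mathbf 1\{c_j(z,y)\ne0\}\le m\,\rho(y)\qquad\text{for all }y\in Z_j.\tag{3}
$$

The bound $n_j$ does not depend on $\rho$, however concentrated it is. This is needed for regret that does not grow with $T$.

We divide exploration among the levels using

$$
\kappa_j=(j+1)\varepsilon_j^{(1-d/\beta)/2},\qquad K_J=\sum_{j=0}^J\kappa_j,\qquad \pi_j=\frac{\kappa_j}{K_J},\qquad \lambda_j=\frac{2n_j\gamma_j}{\pi_j}.
$$

> **Algorithm 2: IBP**
>
> **Input:** Depth $J$. Set $\Phi_j=\lambda_jH$.
>
> For $t=1,\dots,T$:
> 1. Compute $p_t$ by (2) and draw $x_t\sim p_t$.
> 2. Independently, draw a rule $(S_j,c_j)$ for each $j$ from Lemma 3, with $\rho=p_t^j$.
> 3. With probability $1/2$, draw $y_t\sim p_t$. Otherwise, draw a level $j\sim\pi$ and then $y_t\sim\mathrm{Unif}(S_j)$.
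> 4. Probe $x_t$ and $y_t$. If a level $j$ was drawn, set
> $$\hat g_{t,j}(z)=\frac{2|S_j|}{\pi_j}\,\chi_j\big(c_j(z,y_t)D_t(y_t)\big).$$
> Set all other estimates to zero.

### A. Analysis for IBP

**Proposition 1.** Let Assumption 1 hold, and run one round of IBP with any finitely supported distribution $p$ on $\mathcal X$ in place of $p_t$. The estimates are admissible, and

$$
|\hat g_j|\le\lambda_j,\qquad \mathbb E'\hat g_j^2\le\lambda_jB_j.\tag{4}
$$

**Theorem 2 (IBP Algorithm).** Under Assumption 1, IBP satisfies

$$
\mathrm{Reg}_T\le2T\varepsilon_J+2\sum_{j=0}^J\lambda_j\log N_j\le2T\varepsilon_J+CK_J^2.\tag{5}
$$

This holds even with the supremum in (1) inside the expectation. For a suitable $J$,

$$
\mathrm{Reg}_T\le\begin{cases}
CT^{1-\beta/d}(\log T)^{2\beta/d},&\beta<d,\\
C\log^4T,&\beta=d,\\
C,&\beta>d.
\end{cases}
$$

Apart from logarithms and the weight $\pi_j$, band $j$ costs its height $\varepsilon_j$ times its number of blocks $\varepsilon_j^{-d/\beta}$. This cost is paid once for the whole horizon, and it is summable exactly when $\beta>d$.

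**Remark 1.** The constants are large, since they are exponential in a polynomial of $m$. We have not optimized them or the running time. Observation noise is covered only when the realized function $r_t$ still satisfies Assumption 1.

## IV. Lower Bounds

We now allow the learner $s\ge2$ simultaneous probes. It sees all their values and earns the largest.

**Theorem 3.** There is $c=c(d,\beta,s)>0$ such that the following hold for every learner.

- (a) For some fixed $r\in\mathcal H^\beta$, the rewards $r_t\equiv r$ force $\mathrm{Reg}_T\ge cT^{1-\beta/d}$.
- (b) If $\beta=d$, some adaptive adversary with rewards in $\mathcal H^\beta$ forces $\mathrm{Reg}_T\ge c\log T$.

Part (a) is the standard hidden-bump argument, and it also holds for $T=1$. Using it for one round, with zero rewards afterwards, gives the constant lower bound in our table. Part (b) shows that the critical smoothness does not admit bounded regret.

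## V. Conclusion

This paper determines the minimax regret exponent of adversarial two-probe bandits on every Hölder class. It equals $(1-\beta/d)_+$, and the regret is bounded exactly when $\beta>d$. Neither further probes nor a fixed, noiseless reward function improves the exponent.

Two finer questions remain. Our bounds differ by logarithmic factors when $1<\beta\le d$. Also, the lower bound at $\beta=d$ uses an adaptive adversary, and we do not know whether an oblivious one can force unbounded regret there.

## VI. Supplementary Discussion

### A. Kernel Classes

**Corollary 1.** Suppose the rewards take values in $[0,1]$ and lie in the unit ball of a Matérn reproducing kernel Hilbert space of smoothness $\nu$. Then Theorem 2 and Theorem 3(a) hold for this class with $\beta=\nu$. For a Gaussian kernel, the regret is $O(1)$.

*Proof.* The Matérn space consists of the restrictions of the Sobolev space $W^{\nu+d/2,2}(\mathbb R^d)$, with an equivalent norm [15, Ch. 10]. Split an extension of $r_t$ at frequency $1/h$, and let $\ell=\lfloor\nu\rfloor$. By Cauchy–Schwarz in frequency, the high part is bounded by $Ch^\nu$, and the derivatives of order $\ell+1$ of the low part are bounded by $Ch^{\nu-\ell-1}$. Taylor's theorem gives Assumption 1(b). Sobolev embedding gives Assumption 1(a) for any $\alpha<\min\{1,\nu\}$.

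The lower bound uses a single smooth bump of width $h\le1$ and height $c_0h^\nu$, whose Sobolev norm is at most $Cc_0$ by scaling. Finally, the Gaussian space embeds continuously in every Sobolev space, so we may take $\nu>d$. ∎

### B. Expert Advice

Suppose each expert $f$ in a finite set $\Pi$ recommends a point $a_t(f)\in\mathcal X$ before round $t$. This includes contextual bandits with a finite policy class.

**Corollary 2.** Under Assumption 1, two probes achieve expected regret at most $2T\varepsilon_J+CK_J^2\log|\Pi|$ against the best expert in hindsight. For $\beta>d$ and suitable $J$, this is $O(1+\log|\Pi|)$.

*Proof.* Run (2) on $\Pi$, with regularizer $\sum_j\lambda_jH$ and estimates $f\mapsto\hat g_{t,j}(z_j(a_t(f)))$. Choose the probes using the induced distribution on $\mathcal X$. Proposition 1 and Lemma 2 apply to this distribution, and Lemma 4 below applies with every map equal to the identity on $\Pi$. Since $a_t(f)$ is known before the probes, (7) holds at $z=z_j(a_t(f))$. The proof of Theorem 2 therefore goes through with $|\Pi|$ in place of each $N_j$. ∎

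## References

[1] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala, "Online learning and bandits with queried hints," ITCS, 2023.

[2] Y. Guan, "Bandits with probing: Optimal coverage and the role of feedback," arXiv:2609.15248, 2026.

[3] T. Orton and D. Falck, "Trading off resource budgets for improved regret bounds," NeurIPS, 2022.

[4] S. Di Gregorio, A. Gupta, S. Leonardi, and M. Russo, "Online convex optimization with sublinear noisy probes," arXiv:2606.14640, 2026.

[5] R. Kleinberg, "Nearly tight bounds for the continuum-armed bandit problem," NIPS, 2004.

[6] Y. Liu, Y. Wang, and A. Singh, "Smooth bandit optimization: Generalization to Hölder space," AISTATS, 2021.

[7] A. D. Bull, "Convergence rates of efficient global optimization algorithms," JMLR, 2011.

[8] S. Iwazaki, "Gaussian process upper confidence bound achieves nearly-optimal regret in noise-free Gaussian process bandits," 2025.

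[9] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz, "Algorithmic chaining and the role of partial feedback in online nonparametric learning," COLT, 2017.

[10] S. Bubeck, M. B. Cohen, J. R. Lee, Y. T. Lee, and A. Mądry, "$k$-server via multiscale entropic regularization," STOC, 2018.

[11] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," COLT, 2009.

[12] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," SIAM J. Comput., 2002.

[13] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," J. Comput. Syst. Sci., 2008.

[14] N. J. Kalton and N. T. Peck, "Twisted sums of sequence spaces and the three space problem," Trans. Amer. Math. Soc., 1979.

[15] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.

## Appendix

### A. Proof of Main Results

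The upper bounds use Lemma 4, a regret inequality for the update (2). It is stated and proved in Appendix B.

**Proof of Lemma 1**

Write $\psi_j(u)=u\,w_j(|u|)$, where $w_j(v)=(1-|j+\Gamma^{-1}\log v|)_+$. This weight vanishes unless $\varepsilon_{j+1}<v<\varepsilon_{j-1}$. In particular, $|\psi_j|\le\varepsilon_{j-1}$.

(i) The sum $\sum_{i=0}^Jw_i(v)$ equals one for $\varepsilon_J\le v\le1$, and it lies in $[0,1]$ for smaller $v$.

(ii) Let $U=\max_i|u_i|$ and $u=\sum_iu_i$. If $U\le\varepsilon_{j+1}/k$, every term vanishes. Otherwise, it suffices to bound the left side by both entries of the minimum defining $b_j(U)$. The left side is at most $(k+1)\varepsilon_{j-1}\le2k\varepsilon_{j-1}$. Also, for $v\ne0$,

$$
|\psi_j(v)-v\,w_j(U)|\le\frac{|v|}{\Gamma}\Big|\log\frac{|v|}{U}\Big|.
$$

This is at most $U/\Gamma$ for $v=u_i$, and at most $(k\log k)U/\Gamma$ for $v=u$. The linear terms $v\,w_j(U)$ cancel. The left side is therefore at most $(k+k\log k)U/\Gamma\le k^2U/\Gamma$.

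(iii) For $u\ne0$, let $i_0\ge0$ be the least index with $\varepsilon_{i_0+1}<k|u|$. Earlier levels contribute zero. The levels $i_0,i_0+1,i_0+2$ contribute at most $3k^2|u|/\Gamma$. The rest contribute at most

$$
2k\sum_{i\ge i_0+3}\varepsilon_{i-1}=\frac{2k\,\varepsilon_{i_0+1}}{e^\Gamma-1}\le\frac{2k^2|u|}{\Gamma}.
$$

(iv) Where $\psi_j(u)\ne0$, we have $b_j(u)=k^2|u|/\Gamma$. Hence $|\chi_j|\le(\Gamma/k^2+2)b_j\le\Gamma b_j$ everywhere. Both claims follow from $b_j\le2k\varepsilon_{j-1}$.

(v) If $b_j(2u)\ne0$, then $|u|>k\theta_j\ge2\theta_j$. Thus $|u|\le2|v|$, and monotonicity applies. ∎

**Proof of Theorem 1**

Here $m=1$ and $k=2$. In a fixed round, let $g_j(z)$ and $B_j(z)$ be the means of $\psi_j(D(y))$ and $b_j(D(y))$ for $y\sim q$, conditioned on $z_j(y)=z$. Then (A1) is immediate.

If $a$ and $y$ share a level-$j$ cell, then $D(a)=D(y)+e$ with $|e|\le\theta_j$. Since $\psi_j(e)=b_j(e)=0$, Lemma 1(ii) and (v) give

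$$
|\psi_j(D(a))-\psi_j(D(y))|\le b_j(D(y))\le b_j(4D(a)).
$$

Averaging over $y$ proves (A2). By Lemma 1(iii), it also gives

$$
\sum_jB_j(z_j(a))\le20k^2|D(a)|/\Gamma\le|D(a)|/16,
$$

which implies (A3).

Next, $q^j(z)=\frac12(p^j(z)+1/N_j)\ge\sqrt{p^j(z)/N_j}$. By Lemma 1(iv),

$$
|\hat g_j(z)|\le\gamma_j\sqrt{N_j/p^j(z)},\qquad
\mathbb E'\hat g_j(z)^2\le\gamma_jB_j(z)\sqrt{N_j/p^j(z)}.
$$

Thus Lemma 4(b) applies, and its error term satisfies $\mathbb E'\sigma_j\le\langle p^j,B_j\rangle$. Also, $\max\Phi_j=4\gamma_jN_j$. Combining Lemma 4 with (A1) and Lemma 2 yields

$$
\mathbb E\max_{Z_J}G_T\le4\sum_j\gamma_jN_j+T\varepsilon_J+\mathbb E\sum_tD_t(y_t)_+.
$$

For fixed $a\in\mathcal X$, (A1), (A2) and Lemma 1(i) give $\mathbb E\,G_T(z_J(a))\ge\mathbb E\sum_tD_t(a)-T\varepsilon_J$. Therefore

$$
\mathrm{Reg}_T\le2T\varepsilon_J+4\sum_{j=0}^J\gamma_jN_j\le2T\varepsilon_J+C\sum_{j=0}^J\varepsilon_j^{1-d/\beta}.
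$$

Our choice of $J$ gives $e^{-\Gamma}T^{-\beta/d}\le\varepsilon_J\le T^{-\beta/d}$. For $\beta<d$, the geometric sum is at most $CT^{1-\beta/d}$. For $\beta=d$, it equals $J+1\le C\log T$. ∎

**Proof of Lemma 3**

We first associate a rule with each ordering of $Z_j$, treating the blocks separately. An affine map identifies the centers in a block with $\{0,\dots,W-1\}^d$, where $W=h_j/\delta_j$. Let $\varphi(z)\in\mathbb Z^m$ list the monomials of degree at most $\ell$ in these coordinates. Then $\|\varphi(z)\|_2\le\sqrt m\,W^\ell$.

Process the points in order, maintaining an initially empty list of points with linearly independent feature vectors. For a new point $z$, there are three cases.

1. If $\varphi(z)$ is outside the span of the list, add $z$.
2. If it is in the span and some coefficient exceeds two in absolute value, replace one such list element by $z$.
3. Otherwise, use these coefficients as $c_j(z,\cdot)$.

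In the first two cases, put $z$ in $S_j$ and let it represent itself with coefficient one.

There are at most $m$ additions. The volume of the list is the square root of a positive integer Gram determinant, so it lies between $1$ and $(\sqrt m\,W^\ell)^m$. Each replacement more than doubles it. Hence at most $m\log_2(\sqrt m\,W^\ell)$ replacements occur at each list size. Summing over blocks gives $|S_j|\le n_j$, so we have constructed a level-$j$ rule.

For an ordering $o$, define $u_o(y)=\sum_z\rho(z)\mathbf 1\{c_j(z,y)\ne0\}$. Given any probability vector $v$ on $Z_j$, order the points by increasing $v$. Each $z$ then uses at most $m$ nodes, all with $v(y)\le v(z)$. Consequently $\langle v,u_o\rangle\le m\langle v,\rho\rangle$, and

$$
\max_v\min_o\ \langle v,u_o-m\rho\rangle\le0.
$$

There are finitely many orderings. By von Neumann's minimax theorem, some distribution over them satisfies $\mathbb E\,u_o\le m\rho$ in every coordinate. This is (3). ∎

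**Proof of Proposition 1**

Define

$$
g_j(z)=\sum_{y\in S_j}\psi_j(c_j(z,y)D(y)),\qquad
B_j(z)=\sum_{y\in S_j}b_j(c_j(z,y)D(y)).
$$

Each pair of a level $j$ and a node $y\in S_j$ is drawn with probability $\pi_j/(2|S_j|)$. This gives (A1), and together with Lemma 1(iv) it gives (4).

Fix $a\in\mathcal X$ and let $z=z_j(a)$. On the block of $z$, the function $D$ is within $\theta_j$ of a polynomial that the rule reproduces. Also, $\sum_y|c_j(z,y)|\le2m$ and $|D(a)-D(z)|\le\theta_j$. Hence

$$
D(a)=\sum_yc_j(z,y)D(y)+e,\qquad |e|\le(2m+2)\theta_j=2k\theta_j.
$$

The right side has at most $k$ nonzero terms, and $\psi_j(e)=b_j(e)=0$. Lemma 1(ii) proves (A2).

Finally, the rules are independent of the first probe. Using $|c_j|\le2$, then (3), and then Lemma 1(v), we get

$$
\mathbb E_{\rm rule}\langle p^j,B_j\rangle\le m\sum_yp^j(y)\,b_j(2D(y))\le m\,\mathbb E_{a\sim p}\,b_j(4D(a)).
$$

Sum over $j$ and average over the first probe. By Lemma 1(iii), the total is at most $20mk^2V/\Gamma\le V/16$. This is (A3). ∎

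**Proof of Theorem 2**

By (4), Lemma 4(a) applies with $\mathbb E'\sigma_{t,j}\le\langle p_t^j,B_{t,j}\rangle$. Combining it with (A1) and Lemma 2 gives

$$
\mathbb E\max_{Z_J}G_T\le\sum_j\lambda_j\log N_j+T\varepsilon_J+\mathbb E\sum_tD_t(y_t)_+.\tag{6}
$$

We now compare $G_T$ with the true contrasts. Put $U_{t,j}=g_{t,j}+B_{t,j}$. Since $e^{-v}\le1-v+v^2$ for $|v|\le1$, (A1) and (4) imply

$$
\mathbb E'e^{-\hat g_{t,j}(z)/\lambda_j}\le1-\frac{U_{t,j}(z)}{\lambda_j}\le e^{-U_{t,j}(z)/\lambda_j}.\tag{7}
$$

Iterating over rounds shows that $\mathbb E\exp\big(\lambda_j^{-1}\sum_t(U_{t,j}-\hat g_{t,j})(z)\big)\le1$ for each $z$. Summing over $z$ and applying Jensen's inequality gives

$$
\mathbb E\max_{z\in Z_j}\sum_t(U_{t,j}-\hat g_{t,j})(z)\le\lambda_j\log N_j.
$$

By (A2) and Lemma 1(i), every $a\in\mathcal X$ satisfies $D_t(a)\le\varepsilon_J+\sum_jU_{t,j}(z_j(a))$. Since $z_j(z_J(a))=z_j(a)$, we obtain

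$$
\mathbb E\sup_a\sum_tD_t(a)\le T\varepsilon_J+\sum_j\lambda_j\log N_j+\mathbb E\max_{Z_J}G_T.
$$

Together with (6), this proves the first inequality in (5).

The definitions give $\log N_j\le C(j+1)$, $n_j\le C(j+1)\varepsilon_j^{-d/\beta}$ and $\gamma_j\le C\varepsilon_j$. Thus $\lambda_j\log N_j\le C\kappa_j^2/\pi_j=C\kappa_jK_J$, which proves the second inequality.

For $\beta\ge d$, take $J=\lceil\Gamma^{-1}\log T\rceil$, so that $T\varepsilon_J\le1$. Then $K_J\le C$ if $\beta>d$, and $K_J\le(J+1)^2$ if $\beta=d$.

For $\beta<d$, take the least $J$ with $\varepsilon_J\le(\log^2T/T)^{\beta/d}$. Then

$$
K_J^2\le C(J+1)^2\varepsilon_J^{1-d/\beta}\le CT\varepsilon_J,
$$

and the claimed rate follows. ∎

**Proof of Theorem 3**

Fix a smooth $\omega:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$ that equals one on $[1/4,3/4]^d$. The *bump* on a cube of side $h\le1$ with corner $v$ is $c_0h^\beta\omega((x-v)/h)$.

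Consider any sum of bumps on distinct cubes of one grid, and let $\ell=\lceil\beta\rceil-1$. Its derivatives of order $i\le\ell+1$ are bounded by $Cc_0h^{\beta-i}$. Over a distance $\Delta$, its derivatives of order $\ell$ therefore change by at most

$$
Cc_0\min\{h^{\beta-\ell},h^{\beta-\ell-1}\Delta\}\le Cc_0\Delta^{\beta-\ell}.
$$

For small enough $c_0=c_0(d,\beta)$, all such sums belong to $\mathcal H^\beta$.

(a) Let $h=1/\lceil(2sT)^{1/d}\rceil$, and place one bump on a uniformly random cube of side $h$. When run on the zero function, the learner visits at most $sT$ cubes, which is at most half of them. With probability at least $1/2$, it therefore misses the bump and earns zero. It never earns more than the peak value. Its average regret is at least $c_0h^\beta T/2$, so some cube gives the claim.

(b) Choose an integer $M$ with $K:=M^d\ge2^{d+2}s$, and let $I=\lfloor\log_KT\rfloor$. We may assume $I\ge2$, since (a) covers bounded $T$. Form a tree of depth $I$ by repeatedly splitting $\mathcal X$ into $K$ congruent cubes. Independently mark a uniformly random child of every internal cube, and choose a uniform point in every leaf. Following marks from a cube $Q$ leads to a point $a_Q$. The comparator is $a^*=a_{\mathcal X}$.

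The adversary runs phases $j=I,I-1,\dots,2$, from fine to coarse. Phase $j$ lasts

$$
\tau_j=\big\lfloor2^{-d-2}K^{j-1}/s\big\rfloor\ \ge\ 2^{-d-3}K^{j-1}/s
$$

rounds. The total is at most $K^I\le T$, and the rewards are zero afterwards. During phase $j$, call a cube of depth $j-1$ *fresh* if it has not been probed in an earlier round of that phase. The reward is the sum of the bumps on the marked children of all fresh cubes. Since $\beta=d$, these bumps have height $c_0K^{-j}$.

*The learner's reward.* Earlier phases reveal nothing about the marks of cubes at depth $j-1$. Within the phase, an observation depends only on the mark of the cube being probed. The mark of a fresh cube is thus uniform given the learner's history. The learner's expected reward in a round is at most

$$
c_0K^{-j}\cdot s/K\le2^{-d-2}c_0K^{-j}.
$$

*The comparator's reward.* For a cube $Q$ of depth $j-1$, write the value at $a_Q$ of the bump on its marked child as $c_0K^{-j}v_Q$. Then $v_Q\in[0,1]$ and $\mathbb E\,v_Q=\int\omega\ge2^{-d}$.

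The ancestor of $a^*$ at depth $j-1$ is uniform and is determined by the marks of shallower cubes. It is therefore independent of all the $v_Q$ and of the interaction through phase $j$. At most a fraction $2^{-d-2}$ of the cubes are not fresh. Hence

$$
\mathbb E\,r_t(a^*)=c_0K^{-j}\,\mathbb E\Big[K^{-(j-1)}\sum_Qv_Q\mathbf 1\{Q\text{ fresh}\}\Big]\ge c_0K^{-j}\big(2^{-d}-2^{-d-2}\big).
$$

Each round of phase $j$ thus contributes expected regret at least $2^{-d-1}c_0K^{-j}$. Each phase contributes at least $2^{-2d-4}c_0/(sK)$, and there are $I-1\ge c\log T$ phases. Some realization of the marks and leaf points attains at least this average. It defines an adaptive adversary and a fixed comparator with $\mathrm{Reg}_T\ge c\log T$. ∎

### B. Supporting Results

**Lemma 4.** Let $Z_0,\dots,Z_J$ be finite sets with surjections $z_j:Z_J\to Z_j$, where $z_J$ is the identity. Suppose each level $j$ satisfies one of the following conditions in every round.

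- (a) $\Phi_j=\lambda H$ and $|\hat g_{t,j}|\le\lambda$. In this case, put $\sigma_{t,j}=\langle p_t^j,\hat g_{t,j}^2\rangle/\lambda$.
- (b) $\Phi_j(\rho)=4A\sum_z\sqrt{\rho(z)}$ and $|\hat g_{t,j}(z)|\le A/\sqrt{p_t^j(z)}$. In this case, put $\sigma_{t,j}=A^{-1}\sum_zp_t^j(z)^{3/2}\hat g_{t,j}(z)^2$.

Here $\lambda,A>0$ may depend on $j$. Then the update (2) satisfies

$$
\max_{Z_J}G_T\le\sum_j\max\Phi_j+\sum_t\sum_j\big(\langle p_t^j,\hat g_{t,j}\rangle+\sigma_{t,j}\big).
$$

*Proof.* Let $\Psi(G)=\max_p\{\langle p,G\rangle+\sum_j\Phi_j(p^j)\}$. The regularizers are nonnegative, so $\max G_T\le\Psi(G_T)$. Also, $\Psi(0)\le\sum_j\max\Phi_j$.

The maximizer $p_t$ is unique and has full support. Indeed, $\Phi_J$ is strictly concave with infinite inward slope at the boundary, and the other terms are concave. Let $\Delta_j$ be the Bregman divergence of $-\Phi_j$. First-order optimality gives, for every distribution $p$,

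$$
\langle p,G_{t-1}\rangle+\sum_j\Phi_j(p^j)=\Psi(G_{t-1})-\sum_j\Delta_j(p^j,p_t^j).
$$

Add the new estimates and maximize over each marginal separately. This yields

$$
\Psi(G_t)-\Psi(G_{t-1})\le\sum_j\sup_{\rho'}\big\{\langle\rho',\hat g_{t,j}\rangle-\Delta_j(\rho',p_t^j)\big\}.
$$

Write $\rho=p_t^j$ and $g=\hat g_{t,j}$. In case (a), the supremum equals $\lambda\log\langle\rho,e^{g/\lambda}\rangle$, which is at most $\langle\rho,g\rangle+\langle\rho,g^2\rangle/\lambda$.

In case (b), work in one coordinate and set $v=\sqrt{\rho'}-\sqrt\rho$. Since $g\le A/\sqrt\rho$,

$$
(\rho'-\rho)g-\frac{2Av^2}{\sqrt\rho}
=(2\sqrt\rho\,v+v^2)g-\frac{2Av^2}{\sqrt\rho}
\le2\sqrt\rho\,gv-\frac{Av^2}{\sqrt\rho}
\le\frac{\rho^{3/2}g^2}{A}.
$$

In both cases the supremum is at most $\langle\rho,g\rangle+\sigma_{t,j}$. Summing over $t$ completes the proof. ∎
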